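# Proving Completeness of Weighted Causal Identification via a Single Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a causal effect is determined by observational data and a causal graph is a basic question of causal inference. Jung, Tian and Bareinboim showed that an effect is identifiable exactly when their algorithm `wID` expresses it as a conditional of a weighted distribution. Their proof uses a sequential back-door criterion for soundness and imports completeness from the identification literature. In this paper, we prove both directions from the definition of a causal model. For soundness, we show that every weight in the algorithm replaces one conditional distribution by another. For completeness, we add a single term to a Bayesian network and show that it can be attributed to either of two sets of variables. The resulting models agree observationally and disagree on the target effect. The proof needs no do-calculus, d-separation or $C$-forests, and no separate step to secure positivity or to carry a disagreement to the outcome. It applies to any prescribed domains, including binary ones.

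## 1 Introduction

Predicting the result of an intervention from passive observation is a central task in the empirical sciences [8]. The *identification* problem asks whether $P(\mathbf y|do(\mathbf x))$ is determined by the observational distribution $P(\mathbf v)$ and a causal graph $G$. Tian and Pearl [11, 12] gave a recursive algorithm for it. Huang and Valtorta [4] proved that algorithm complete, and Shpitser and Pearl [9, 10] independently proved the same for a close variant.

For estimation, it helps to express the answer by reweighting $P$. Jung, Tian and Bareinboim [6] did so with the algorithm `wID`, and their main theorem [6, Thm. 1] states that it is sound and complete. A related weighting scheme appears in [2]. The soundness proof in [6] passes through two theorems on sequential back-door adjustment [5], a d-separation argument, the do-calculus, and several lemmas on weighted distributions. Completeness is inherited from Tian's algorithm, so a full proof must also include the argument of [4] or [9].

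The shortest completeness argument we know is the *hedge* construction [9, 10]. Written in full, it has four stages: extract two nested $C$-forests with a common root set, build parity models on them, make the models positive, and transmit the disagreement from the roots to $\mathbf Y$. Positivity cannot be waived, since soundness depends on it (see [7]), and the extension of small counterexamples to larger problems is still being studied [1]. The following example shows why the last stage takes care.

**Example 1.** Let $G$ have edges $Z\to Y_1\to X\to Y_2$, $Z\leftrightarrow Y_2$, $Z\leftrightarrow X$ and $Y_1\leftrightarrow X$. On the query $P(y_1,y_2|do(x))$, the algorithm fails while trying to isolate $\{Z,Y_2\}$ from the set of all four variables. The parity models for this pair of sets prescribe an equation for $Y_1$ that ignores $Z$. Yet the only route from $Z$ to the outcome runs through $Y_1$. So $Y_1$ has two jobs, and something more is needed, such as a second coordinate for $Y_1$. $\square$

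We reverse the order of construction. We first choose a positive Bayesian network that transmits information to $\mathbf Y$, and then add confounding as a small perturbation. Our contributions are as follows:

1. We prove completeness by applying one perturbation lemma twice. The counterexample is positive and binary from the start, and it separates the target effect itself.
2. We prove soundness, including the normalization of all weights, from one reweighting identity.

Three ingredients come from earlier work. The $C$-factor identities and their telescoping are due to Tian and Pearl [11, 12]. The cancellation of latent signs is the parity idea of Shpitser and Pearl [9] in multiplicative form. The closest precedent for the perturbation lemma is the work of Evans [3], who perturbs mechanisms around the uniform distribution to find the dimension of latent variable models. His Lemma 3.7 also uses the fact that a child can cancel its parent's factor. What we add is an exact formula around an arbitrary positive network, and its use to replace the four stages above. Everything we use is proved in Appendix B.

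## 2 Preliminaries

**Notations.** The graph $G$ has bidirected edges and acyclic directed edges. Its vertices $\mathbf V=\{V_1,\dots,V_n\}$ are in topological order, and we identify $V_i$ with $i$. Each variable has a finite domain with at least two values; Remark 1 treats other domains. The sets $\mathbf X,\mathbf Y\subseteq\mathbf V$ are disjoint.

For $\mathbf A\subseteq \mathbf V$, we write $G_{\mathbf A}$ for the induced subgraph and $\mathbf A_{<i},\mathbf A_{\le i}$ for initial segments. The set $An(\mathbf A)$ consists of $\mathbf A$ and its ancestors. The set $Pa(\mathbf A)$ consists of the vertices that have a child in $\mathbf A$; it may meet $\mathbf A$ but need not contain it. A subset $\mathbf B\subseteq\mathbf A$ is *ancestral in* $\mathbf A$ if $Pa(\mathbf B)\cap\mathbf A\subseteq\mathbf B$.

**Structural Causal Models.** In a structural causal model (SCM) for $G$, each $V_i$ is a function of its parents, a private noise, and a tuple $U_i$ of latent causes. All noises and latent causes are mutually independent. Two variables may share a latent cause only if a bidirected edge joins them.

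Averaging over the private noise gives a conditional distribution $k_i(v_i|pa_i,U_i)$, the *kernel* of $V_i$. Every choice of kernels arises from an SCM. An intervention replaces equations by constants, so the *$C$-factor* of $\mathbf A$ is

$$Q[\mathbf A]\equiv P(\mathbf a|do(\mathbf v\setminus\mathbf a))=\mathbb E\prod_{i\in\mathbf A}k_i(v_i|pa_i,U_i).\tag{1}$$

We regard it as a function of $\mathbf v$. In particular, $Q[\emptyset]=1$ and $Q[\mathbf V]=P$. If $P>0$, then every $Q[\mathbf A]$ is positive.

**Definition 1 (Weighted distribution [6]).** A *weight function* for $P$ is a function $\mathcal W(\mathbf v)>0$ with $\mathbb E_P[\mathcal W]=1$. The weighted distribution is $P^{\mathcal W}\equiv\mathcal WP$.

The further condition $\mathbb E_P[\mathcal W^2]<\infty$ in [6] is automatic on finite domains.

**Causal Effects Identification.** The effect $P(\mathbf y|do(\mathbf x))$ is *identifiable* if any two SCMs for $G$ with the same distribution $P>0$ give it the same value [8, Def. 3.2.4].

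**Definition 2 ($C$-component [11]).** A nonempty set is *connected* if any two of its members are joined by a bidirected path inside the set. The *$C$-components* of $\mathbf A$ are its maximal connected subsets.

## 3 Verifying the Weights by Replacing Conditionals

In this section, we restate `wID` and show that its output is correct. The algorithm carries a pair $(\mathcal W,\mathbf R)$. To pass from a set $\mathbf A$ to one of its $C$-components $\mathbf S$, it forms

$$\mathbf H\equiv\mathbf A\cap An(\mathbf S),\qquad \mathbf B\equiv\mathbf H\setminus\mathbf S,\qquad \mathcal W'\equiv\frac{P^{\mathcal W}(\mathbf b|\mathbf r)}{\prod_{i\in\mathbf B}P^{\mathcal W}(v_i|\mathbf h_{<i},\mathbf r)}.\tag{2}$$

We denote the updated pair by $\mathtt{Split}(\mathbf A,\mathbf S;\mathcal W,\mathbf R)\equiv(\mathcal W\mathcal W',\mathbf R\cup\mathbf B)$. The ancestors in Eq. (2) may be taken in $G$ or in $G_{\mathbf A}$; the proof covers both readings.

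---

**Algorithm 1:** `wID` [6], with its recursion written as a loop.

1. Restrict $\mathbf V$, $G$ and $P$ to $An(\mathbf Y)$.
2. Set $\mathbf D\equiv An(\mathbf Y)_{G_{\mathbf V\setminus\mathbf X}}$, with $C$-components $\mathbf D_1,\dots,\mathbf D_K$.
3. For each $\mathbf C=\mathbf D_j$, let $\mathbf T$ be the $C$-component of $\mathbf V$ containing $\mathbf C$, set $(\mathcal W,\mathbf R)\leftarrow\mathtt{Split}(\mathbf V,\mathbf T;1,\emptyset)$, and repeat:
   - (a) Set $\mathbf A\leftarrow An(\mathbf C)_{G_{\mathbf T}}$.
   - (b) If $\mathbf A=\mathbf C$, record $(\mathcal W_j,\mathbf R_j)\equiv(\mathcal W,\mathbf R)$ and move to the next $j$.
   - (c) Otherwise, if $\mathbf A=\mathbf T$, return FAIL.
   - (d) Otherwise, replace $\mathbf T$ by the $C$-component of $\mathbf A$ containing $\mathbf C$, and set $(\mathcal W,\mathbf R)\leftarrow\mathtt{Split}(\mathbf A,\mathbf T;\mathcal W,\mathbf R)$.
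4. If $K=1$, take $(\mathcal W,\mathbf R)=(\mathcal W_1,\mathbf R_1)$. Otherwise, take $\mathbf R=\mathbf V\setminus\mathbf D$ and $\mathcal W=\big(\prod_jP^{\mathcal W_j}(\mathbf d_j|\mathbf r_j)\big)/P(\mathbf d|\mathbf r)$. Return $P^{\mathcal W}(\mathbf y|\mathbf r)$.

---

The loop terminates because Step 3(d) shrinks $\mathbf T$.

We say that $(\mathcal W,\mathbf R)$ *represents* $\mathbf A$ if $\mathcal W$ is a weight function, $\mathbf R\cap\mathbf A=\emptyset$, and $P^{\mathcal W}(\mathbf a|\mathbf r)=Q[\mathbf A]$ at every $\mathbf v$.

**Lemma 1 (Splitting replaces a conditional).** *Let $P>0$, let $(\mathcal W,\mathbf R)$ represent $\mathbf A$, and let $\mathbf S$ be a $C$-component of $\mathbf A$. Then*

$$\mathcal W'=Q[\mathbf S]\,/\,P^{\mathcal W}(\mathbf s|\mathbf b,\mathbf r),\tag{3}$$

*and $\mathtt{Split}(\mathbf A,\mathbf S;\mathcal W,\mathbf R)$ represents $\mathbf S$.*

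Informally, the weight divides out the current conditional distribution of $\mathbf S$ and multiplies in the desired one. The weight in Step 4 does the same for $\mathbf D$, which leads to the following result.

**Proposition 1 (Soundness).** *Suppose Algo. 1 returns $P^{\mathcal W}(\mathbf y|\mathbf r)$. In every SCM for $G$ with $P>0$, $\mathcal W$ is a weight function, and $P(\mathbf y|do(\mathbf x))=P^{\mathcal W}(\mathbf y|\mathbf r)$ for every $\mathbf r$ that agrees with $\mathbf x$ on $\mathbf R\cap\mathbf X$.*

## 4 Refuting Identifiability via Perturbed Bayesian Networks

In this section, we construct two models that witness a failure of Algo. 1. For the construction, let all variables take values in $\{-1,+1\}$. Given positive conditional distributions $p_i(v_i|pa_i)$, write

$$p_{\mathbf A}\equiv\prod_{i\in\mathbf A}p_i(v_i|pa_i),\qquad\chi_{\mathbf A}\equiv\prod_{i\in\mathbf A}v_i.$$

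**Lemma 2 (Perturbing a connected set).** *Let $\mathbf S$ be connected, and let $F$ be any real function of the variables in $Pa(\mathbf S)$. For every sufficiently small $\varepsilon>0$, there is an SCM for $G$ with positive kernels such that, for all $\mathbf A\subseteq\mathbf V$,*

$$Q[\mathbf A]=\begin{cases}p_{\mathbf A}+\varepsilon\,\chi_{\mathbf S}\,F\,p_{\mathbf A\setminus\mathbf S}&\text{if }\mathbf S\subseteq\mathbf A,\\ p_{\mathbf A}&\text{otherwise.}\end{cases}\tag{4}$$

Thus $\mathbf S$ can add a term to the distribution that disappears when any member of $\mathbf S$ is intervened on.

When Algo. 1 fails, it holds connected sets $\mathbf C\subsetneq\mathbf T$ with $\mathbf T\setminus\mathbf C\subseteq Pa(\mathbf T)$. Any term that $\mathbf C$ can add, $\mathbf T$ can then add too, because $v_i^2=1$ gives

$$\chi_{\mathbf C}\,F\,p_{\mathbf V\setminus\mathbf C}=\chi_{\mathbf T}\,F'\,p_{\mathbf V\setminus\mathbf T},\qquad\text{where } F'\equiv F\,\chi_{\mathbf T\setminus\mathbf C}\,p_{\mathbf T\setminus\mathbf C}.\tag{5}$$

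Observations cannot tell which set produced the term. The factor $Q[\mathbf D]$ can, since $\mathbf D$ contains $\mathbf C$ but not $\mathbf T$. Taking each $p_i$ to be a noisy AND gate makes the difference visible at $\mathbf Y$.

**Proposition 2 (Completeness).** *Suppose Algo. 1 returns FAIL. For any prescribed domains and any values $\mathbf x,\mathbf y$, there are two SCMs for $G$ with the same distribution $P>0$ and different values of $P(\mathbf y|do(\mathbf x))$.*

Appendix A carries out the construction for Example 1. The two propositions give the main theorem of [6].

**Theorem 1 (Soundness and completeness of `wID`).** *The effect $P(\mathbf y|do(\mathbf x))$ is identifiable from $G$ if and only if Algo. 1 returns a weighted distribution $P^{\mathcal W}(\mathbf y|\mathbf r)$. In that case, $P(\mathbf y|do(\mathbf x))=P^{\mathcal W}(\mathbf y|\mathbf r)$.*

## 5 Conclusion

We derived the soundness and completeness of `wID` from the product formula (1). Soundness comes down to Eq. (3), which identifies each weight as a change of one conditional. Completeness comes down to Eq. (5), which writes one perturbation in two ways. Since `wID` fails on the same inputs as Tian's algorithm, the argument also proves that algorithm complete, even over positive models with binary observed variables.

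# Appendix

## A Demonstration of the Construction

In Example 1, we have $\mathbf D=\{Z,Y_1,Y_2\}$, and Algo. 1 fails with $\mathbf C=\{Z,Y_2\}$ and $\mathbf T=\mathbf V$. In the unperturbed network, $Z=+1$ with probability $1-\eta$, and every other variable copies its parent with error probability $\eta\in(0,1/2)$. Take $F=\mathbb 1\{x=+1\}$. Then

$$F'=\mathbb 1\{x=+1\}\;y_1\,x\;p_{Y_1}(y_1|z)\,p_X(x|y_1)$$

depends only on $Pa(\mathbf T)=\{Z,Y_1,X\}$. Lemma 2, applied to $(\mathbf C,F)$ and to $(\mathbf T,F')$, gives two models with the same observational distribution. At $x=y_1=y_2=+1$, their effects differ by

$$\varepsilon\sum_z z\,p_{Y_1}(+1|z)=\varepsilon(1-2\eta)>0.$$

## B Proofs

### B.1 Background Results

**Lemma B.1 ($C$-factor identities [11, 12]).**

1. *If $\mathbf B$ is ancestral in $\mathbf A$, then $\sum_{\mathbf a\setminus\mathbf b}Q[\mathbf A]=Q[\mathbf B]$. In particular, $\sum_{\mathbf a}Q[\mathbf A]=1$, and a pair that represents $\mathbf A$ also represents $\mathbf B$.*
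2. *If $\mathbf A$ and $\mathbf B$ are disjoint and no bidirected edge joins them, then $Q[\mathbf A\cup\mathbf B]=Q[\mathbf A]\,Q[\mathbf B]$.*

*Proof.* For the first statement, sum out $\mathbf A\setminus\mathbf B$ in Eq. (1) in reverse topological order. When its turn comes, each variable occurs only in its own kernel, which sums to one. For the second, the products over $\mathbf A$ and $\mathbf B$ share no latent cause and so are independent. $\square$

Since $\mathbf D$ is ancestral in $\mathbf V\setminus\mathbf X$, the first statement gives

$$P(\mathbf y|do(\mathbf x))=\sum_{\mathbf v\setminus(\mathbf x\cup\mathbf y)}Q[\mathbf V\setminus\mathbf X]=\sum_{\mathbf d\setminus\mathbf y}Q[\mathbf D].\tag{B.1}$$

On the right, the variables outside $\mathbf D\cup\mathbf X$ may take any values.

**Lemma B.2 (Replacing a conditional).** *Let $\mu$ be a positive distribution on $\mathbf V$, and let $\mathbf S,\mathbf R$ be disjoint. Suppose $q(\mathbf s,\mathbf r)>0$ and $\sum_{\mathbf s}q(\mathbf s,\mathbf r)=1$. Then $w\equiv q/\mu(\mathbf s|\mathbf r)$ is a weight function for $\mu$, and $\mu^w(\mathbf s|\mathbf r)=q$.*

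*Proof.* As $w$ depends only on $(\mathbf s,\mathbf r)$, the $(\mathbf S,\mathbf R)$-marginal of $w\mu$ is $w\,\mu(\mathbf s,\mathbf r)=q\,\mu(\mathbf r)$. This has total mass one and conditional $q$. $\square$

### B.2 Proofs for Section 3

**Proof of Lemma 1.** Write $\mu\equiv P^{\mathcal W}$. The set $\mathbf H=\mathbf S\cup\mathbf B$ and all its initial segments are ancestral in $\mathbf A$, and no bidirected edge joins $\mathbf S$ to $\mathbf B$. Lemma B.1 therefore gives

$$\mu(\mathbf h_{\le i}|\mathbf r)=Q[\mathbf S_{\le i}]\,Q[\mathbf B_{\le i}]\qquad(0\le i\le n).$$

For $i\in\mathbf B$ we have $\mathbf S_{\le i}=\mathbf S_{<i}$, so $\mu(v_i|\mathbf h_{<i},\mathbf r)=Q[\mathbf B_{\le i}]/Q[\mathbf B_{<i}]$. The denominator in Eq. (2) thus telescopes to $Q[\mathbf B]=\mu(\mathbf s,\mathbf b|\mathbf r)/Q[\mathbf S]$. This proves Eq. (3).

By Eq. (2), $\mathcal W'$ depends only on $(\mathbf s,\mathbf b,\mathbf r)$, and by Eq. (3) so does $Q[\mathbf S]$. The set $\mathbf R\cup\mathbf B$ is disjoint from $\mathbf S$. Lemma B.2, with this conditioning set and $q=Q[\mathbf S]$, shows that $\mathcal W\mathcal W'P$ is a positive distribution whose conditional of $\mathbf S$ given $\mathbf R\cup\mathbf B$ is $Q[\mathbf S]$. $\square$

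**Proof of Proposition 1.** The equations for $An(\mathbf Y)$ form an SCM with the same effect on $\mathbf Y$, so we may assume $\mathbf V=An(\mathbf Y)$.

The pair $(1,\emptyset)$ represents $\mathbf V$. By induction, the current pair represents $\mathbf T$ after each $\mathtt{Split}$ (Lemma 1) and represents $\mathbf A$ after Step 3(a) (Lemma B.1). Hence $(\mathcal W_j,\mathbf R_j)$ represents $\mathbf D_j$.

The pair chosen in Step 4 represents $\mathbf D$. This is immediate if $K=1$. Otherwise, $\mathcal W=Q[\mathbf D]/P(\mathbf d|\mathbf r)$ by Lemma B.1, and Lemma B.2 applies. Eq. (B.1) now gives

$$P(\mathbf y|do(\mathbf x))=\sum_{\mathbf d\setminus\mathbf y}P^{\mathcal W}(\mathbf d|\mathbf r)=P^{\mathcal W}(\mathbf y|\mathbf r).\qquad\square$$

### B.3 Proofs for Section 4

**Proof of Lemma 2.** The indicator of a configuration of $Pa(\mathbf S)$ is a product, over $i\in\mathbf S$, of functions of $pa_i$. Since $F$ is a linear combination of such indicators, we can write

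$$F=\sum_{\ell=1}^m\prod_{i\in\mathbf S}g_{i\ell}(pa_i).$$

Give each bidirected edge $e$ inside $\mathbf S$ a latent cause consisting of $m$ independent uniform signs $\sigma_{e1},\dots,\sigma_{em}$. Let $\xi_{i\ell}$ be the product of $\sigma_{e\ell}$ over those edges $e$ that meet $i$. Set $k_i\equiv p_i$ for $i\notin\mathbf S$, and

$$k_i\equiv p_i+\varepsilon^{1/|\mathbf S|}\,v_i\sum_{\ell=1}^m\xi_{i\ell}\,g_{i\ell}(pa_i)\qquad\text{for }i\in\mathbf S.$$

The added term sums to zero over $v_i=\pm1$, so these are positive kernels for all small $\varepsilon$.

Expand $\prod_{i\in\mathbf A}k_i$. In each term, every $i\in\mathbf A\cap\mathbf S$ contributes either $p_i$ or the summand with some label $\ell$. Suppose that, for some $\ell$, the vertices with label $\ell$ form a nonempty proper subset of $\mathbf S$. Since $\mathbf S$ is connected, some bidirected edge $e$ inside $\mathbf S$ has exactly one endpoint in that subset. Then $\sigma_{e\ell}$ occurs exactly once in the term, which therefore has mean zero.

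What remains is the unlabeled term $p_{\mathbf A}$ and, if $\mathbf S\subseteq\mathbf A$, the $m$ terms in which all of $\mathbf S$ has the same label. In those terms every latent sign that occurs is squared, and they add up to $\varepsilon\,\chi_{\mathbf S}\,F\,p_{\mathbf A\setminus\mathbf S}$. $\square$

**Proof of Proposition 2.** We build the models on the original graph; Step 1 does not change $\mathbf D$. At failure, $\mathbf C\subsetneq\mathbf T$ are connected and $\mathbf T=An(\mathbf C)_{G_{\mathbf T}}$. Hence $\mathbf T\setminus\mathbf C\subseteq Pa(\mathbf T)$. Also $\mathbf T\not\subseteq\mathbf D$, because $\mathbf C$ is a maximal connected subset of $\mathbf D$.

Assume first that all domains are $\{-1,+1\}$ and that all entries of $\mathbf x,\mathbf y$ are $+1$. Put $\eta\equiv2^{-n-1}$ and

$$p_i(+1|pa_i)\equiv\begin{cases}1-\eta&\text{if no parent of }V_i\text{ equals }-1,\\ \eta&\text{otherwise.}\end{cases}$$

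Let $F$ be the indicator that no variable in $Pa(\mathbf C)$ equals $-1$. The function $F'$ in Eq. (5) involves only $Pa(\mathbf C)$, $\mathbf T\setminus\mathbf C$ and $Pa(\mathbf T\setminus\mathbf C)$, all of which lie in $Pa(\mathbf T)$. So Lemma 2, with a common small $\varepsilon$, gives a model $\mathcal M_1$ for $(\mathbf C,F)$ and a model $\mathcal M_2$ for $(\mathbf T,F')$.

*The observations agree.* By Eqs. (4) and (5), the two models have the same positive $Q[\mathbf V]$.

*The effects differ.* Set all variables outside $\mathbf D$ to $+1$. Since $\mathbf C\subseteq\mathbf D$ and $\mathbf T\not\subseteq\mathbf D$, Eqs. (4) and (B.1) give

$$P_{\mathcal M_1}(\mathbf y|do(\mathbf x))-P_{\mathcal M_2}(\mathbf y|do(\mathbf x))=\varepsilon\sum_{\mathbf d\setminus\mathbf y}\chi_{\mathbf C}\,F\,p_{\mathbf D\setminus\mathbf C}.$$

The summand with all entries $+1$ equals $(1-\eta)^{|\mathbf D\setminus\mathbf C|}\ge1-n\eta>1/2$.

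In any other summand, let $j$ be the last vertex of $\mathbf D$ with $v_j=-1$. Then $j\notin\mathbf Y$, so by the definition of $\mathbf D$ it has a child $i\in\mathbf D$, and $v_i=+1$ by the choice of $j$. If $i\in\mathbf C$, then $F=0$. If $i\notin\mathbf C$, the summand contains the factor $p_i(+1|pa_i)=\eta$. Either way, its absolute value is at most $\eta$. These summands total at most $2^n\eta=1/2$ in absolute value, so the difference is positive.

*Other domains and values.* Code one value of each variable as $+1$, using the value in $\mathbf x$ or $\mathbf y$ where there is one, and code the rest as $-1$. Let each mechanism read only the codes of its parents, draw its own code from $k_i$, and pick a value with that code uniformly. Both observational distributions are multiplied by the same positive factor, and both values of $P(\mathbf y|do(\mathbf x))$ are unchanged. $\square$

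**Proof of Theorem 1.** Algo. 1 terminates. If it returns an expression, that expression is computed from $G$ and $P$ alone and equals the effect by Proposition 1, so the effect is identifiable. If it fails, the effect is not identifiable by Proposition 2. $\square$

**Remark 1 (Other domains).** Like [6], we have written the proofs with sums. They apply to countable domains once the uniform choice above is replaced by any fixed positive distribution. For kernels with densities, replace sums by integrals and read the identities almost everywhere. In Proposition 2, the two codes then label two sets of positive measure, each carrying a fixed positive density. On infinite domains, $\mathbb E_P[\mathcal W^2]<\infty$ is an additional assumption on $P$ that plays no part in identification.

**Remark 2 (Using every edge).** Some definitions require each structural function to depend on every argument that $G$ allows it. The counterexamples can meet this requirement with the same kernels. Put a dummy latent sign on each unused bidirected edge. Let the private noise of $V_i$ be a table holding an independent draw from $k_i(\cdot|pa_i,u_i)$ for each $(pa_i,u_i)$, and let the structural function look up the relevant entry. The kernels are positive, so any two entries differ with positive probability, and every argument matters.
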